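# A Short Counting Proof of the Level-1 RLT Characterization of Linearizable QAPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of the quadratic assignment problem (QAP) is *linearizable* when its objective agrees with an affine function at every assignment. Waddell and Adams proved that this happens exactly when a certain linear program is bounded. The program is the continuous relaxation of the level-1 reformulation-linearization-technique (RLT) form, with nonnegativity dropped from the product variables. We give a short, self-contained proof of their theorem for every problem size and arbitrary real costs. The difficult direction follows from one identity, obtained by counting the permutations that contain two, three, or four prescribed cells. The proof needs no induction, base cases, rank computation, or choice of independent equations. We also recover the known affine hull of the QAP polytope and, for size at least three, its dimension.

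**Key Words:** quadratic assignment problem, linearizable, RLT, affine hull

## 1 Introduction

Given real costs $c_{ij}$ and $C_{ijk\ell}$, with all indices in $\{1,\dots,n\}$, the quadratic assignment problem (QAP) is

$$\text{P: minimize}\left\{\sum_{i,j}c_{ij}x_{ij}+\sum_{i\neq k}\sum_{j\neq \ell}C_{ijk\ell}x_{ij}x_{k\ell}:\ \boldsymbol{x}\in\boldsymbol{X},\ \boldsymbol{x}\text{ binary}\right\},$$

where

$$\boldsymbol{X}=\left\{\boldsymbol{x}\in\mathbb{R}^{n\times n}:\ \boldsymbol{x}\ge\boldsymbol{0},\ \text{every row and every column of }\boldsymbol{x}\text{ sums to }1\right\}. \tag{1}$$

The model goes back to Koopmans and Beckmann [9]. It is NP-hard, but some instances reduce to linear assignment problems. An instance is *linearizable* if there are real numbers $\kappa$ and $\hat c_{ij}$ such that

$$\sum_{i,j}c_{ij}x_{ij}+\sum_{i\neq k}\sum_{j\neq \ell}C_{ijk\ell}x_{ij}x_{k\ell}=\kappa+\sum_{i,j}\hat c_{ij}x_{ij}\quad\text{for all binary }\boldsymbol{x}\in\boldsymbol{X}. \tag{2}$$

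Kabadi and Punnen [8] characterized these instances through decompositions of the costs and recognized them in $O(n^4)$ time. The Koopmans-Beckmann case is treated in [5, 12].

A different characterization uses the level-1 reformulation-linearization-technique (RLT) form of Problem P [1, 2]. Drop from that form both the binary restrictions and the nonnegativity of the product variables. Adams and Waddell [3] showed that an instance is linearizable if the resulting linear program is bounded. Waddell and Adams [16, Theorem 4.3] then proved the converse. They construct three families of linearly independent equations and show, by induction on $n$, that these generate all valid equations. The base cases $n=3,4,5$ use 1, 13, and 20 explicitly listed linear combinations.

The difficulty lies in determining the affine hull of the lifted assignments, a connection that Waddell [15] develops for general quadratic combinatorial problems. Other proofs of the theorem can therefore be drawn from work on that hull. Padberg and Rijal [11] determined it, and Jünger and Kaibel [7] gave the shortest earlier derivation known to us. They pass to an isomorphic polytope by their star-transformation, find the rank of an equation system there, and exclude further equations using linear combinations of vertices. The hull can also be obtained from the degree-two part of a theorem of Rhoades [13], whose proof uses Gröbner theory and the Schensted correspondence. Signed sums over permutations appear as well in an elimination argument of Riis [14] in proof complexity.

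The contribution of this paper is a simpler proof of the theorem of [16], with no restriction on $n$ or on the costs. We replace the elimination of coefficients by a closed formula. The formula writes every direction in which the linear program is unrestricted as a weighted sum of assignments. It is verified by a single count that is the same for all $n\ge2$. No basis, rank, or transformed polytope is needed, and the only fact assumed is elementary: a linear functional that vanishes on the common kernel of finitely many others is a linear combination of them.

The style of calculation comes from statistics. Second moments of quadratic permutation statistics were computed by Daniels [6], and four-index arrays with zero marginal sums are standard in that subject (see Zhao, Bai, Chao, and Liang [17]). Our Lemma 3.1 is a second-moment identity of this kind. Lee [10] also uses counts of solutions through prescribed cells, to find dimensions of multi-index assignment polytopes. What we add is the observation that, on the directions of the RLT program, the identity has only two terms, can be inverted at once, and yields the theorem.

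Section 2 states the linear program and outlines the argument. Section 3 proves the identity. Section 4 proves the theorem and then derives the affine hull and dimension as by-products. Section 5 concludes.

## 2 Level-1 RLT and Roadmap for the Proof

This section fixes notation and identifies what must be proved. We assume $n\ge 2$, since for $n=1$ there are no product terms and both conditions of the theorem hold trivially.

### 2.1 The Weakened Level-1 RLT Form

Call a pair $s=(i,j)$ a *cell*, and call a row or column of the $n\times n$ grid of cells a *line*. For $s=(i,j)$ and $t=(k,\ell)$, the RLT replaces the product $x_sx_t$ by a variable, written either $y_{st}$ or $y_{ijk\ell}$. Let $\mathcal{Y}$ be the space of real arrays $\boldsymbol{y}$ satisfying

$$y_{st}=y_{ts}\ \text{ for all }s,t,\qquad y_{st}=0\ \text{ whenever }s\text{ and }t\text{ lie on a common line}.$$

In particular $y_{ss}=0$. Put $C_{st}=0$ for cells on a common line, and let $\langle\cdot,\cdot\rangle$ denote the entrywise inner product of arrays. The linear program of interest is

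$$\text{LP: minimize }\ \langle\boldsymbol{c},\boldsymbol{x}\rangle+\langle\boldsymbol{C},\boldsymbol{y}\rangle\quad\text{over }\boldsymbol{x}\in\boldsymbol{X},\ \boldsymbol{y}\in\mathcal{Y},$$

subject to

$$\sum_{s\in L}y_{st}=x_t\qquad\text{for every line }L\text{ and every cell }t\notin L. \tag{3}$$

No sign restriction is placed on $\boldsymbol{y}$. Written in the free coordinates $y_{ijk\ell}$, $i<k$, $j\ne\ell$, of $\mathcal{Y}$, Problem LP is exactly the program $\overline{\text{RLT1}}''$ of [16], and (3) becomes its constraints (8)–(10).

We regard a permutation $\pi$ as a set of $n$ cells, one on each line. Let $\boldsymbol{x}^\pi$ be its indicator matrix. Let $y^\pi_{st}=1$ if $s$ and $t$ are distinct cells of $\pi$, and $y^\pi_{st}=0$ otherwise. The matrices $\boldsymbol{x}^\pi$ are the feasible solutions of P. Each $(\boldsymbol{x}^\pi,\boldsymbol{y}^\pi)$ is feasible for LP and has the same cost there as $\boldsymbol{x}^\pi$ has in P.

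### 2.2 Roadmap

With $\boldsymbol{x}$ held fixed, the array $\boldsymbol{y}$ is free to move along the subspace

$$\mathcal{D}=\Big\{\boldsymbol{d}\in\mathcal{Y}:\ \sum_{s\in L}d_{st}=0\ \text{ for every line }L\text{ and every cell }t\notin L\Big\}. \tag{4}$$

Boundedness of LP amounts to $\boldsymbol{C}$ being orthogonal to $\mathcal{D}$. Linearizability, however, concerns only the values $\langle\boldsymbol{C},\boldsymbol{y}^\pi\rangle$. To connect the two we must express each $\boldsymbol{d}\in\mathcal{D}$ in terms of the arrays $\boldsymbol{y}^\pi$. A natural attempt is to give $\pi$ the weight $\langle\boldsymbol{d},\boldsymbol{y}^\pi\rangle$. This turns out to produce a multiple of $\boldsymbol{d}$ plus a smaller multiple of the array $\boldsymbol{d}^*$ defined by

$$d^*_{ijk\ell}=d_{i\ell kj},$$

and the second term is easily cancelled.

Two observations will be used. First, the sum in (4) also vanishes for $t\in L$, since every term is then zero. Thus, by symmetry, $\mathcal{D}$ consists of the arrays in $\mathcal{Y}$ whose sum over any one of the four indices is zero. Second, exchanging $j$ and $\ell$ preserves both this property and membership in $\mathcal{Y}$. Hence $\boldsymbol{d}^*\in\mathcal{D}$ whenever $\boldsymbol{d}\in\mathcal{D}$, and $\boldsymbol{d}^{**}=\boldsymbol{d}$.

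## 3 Directions as Weighted Sums of Assignments

Let $N_r=(n-r)!$ for $r\le n$ and $N_r=0$ for $r>n$. Any $r$ cells, no two on a common line, lie in exactly $N_r$ permutations. Put

$$\alpha=2N_2+4N_3+2N_4,\qquad \beta=2N_4.$$

Since $N_2>0$, we have $\alpha>\beta\ge0$. The following lemma is the only combinatorial step of the proof.

**Lemma 3.1.** *Every $\boldsymbol{d}\in\mathcal{D}$ satisfies*

$$\sum_\pi\langle\boldsymbol{d},\boldsymbol{y}^\pi\rangle\,\boldsymbol{y}^\pi=\alpha\boldsymbol{d}+\beta\boldsymbol{d}^*. \tag{5}$$

*Proof.* Both sides lie in $\mathcal{Y}$, so it suffices to compare their entries at cells $u=(i,j)$ and $v=(k,\ell)$ with $i\ne k$ and $j\ne\ell$. Let $A=\{i,k\}\times\{j,\ell\}$, and let $B$ be the set of cells that remain when rows $i,k$ and columns $j,\ell$ are deleted.

A permutation containing $u$ and $v$ has all its other cells in $B$. Sorting its pairs $(s,t)$ by whether none, one, or both of the cells lie in $B$, we find that the $(u,v)$ entry on the left of (5) is

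$$\sum_{\pi\ni u,v}\ \sum_{s,t\in\pi}d_{st}=2N_2\,d_{uv}+2N_3\sum_{s\in B}(d_{su}+d_{sv})+N_4\sum_{s,t\in B}d_{st}. \tag{6}$$

Pairs on a common line may be included in these sums because they have $d_{st}=0$.

Let $M$ be the set of cells in rows $i,k$ that are not in $A$. Then $A\cup M$ is a union of rows and $B\cup M$ is a union of columns. For any cell $t$, the sum of $d_{st}$ over $s$ in either union is therefore zero, so

$$\sum_{s\in B}d_{st}=\sum_{s\in A}d_{st}.$$

By symmetry the same holds for sums over the second cell. We may thus replace $B$ by $A$ throughout (6).

The only pairs of cells of $A$ not on a common line are its two diagonals, on which $\boldsymbol{d}$ takes the values $d_{uv}$ and $d^*_{uv}$. Hence (6) equals

$$2N_2\,d_{uv}+4N_3\,d_{uv}+2N_4\,(d_{uv}+d^*_{uv})=\alpha d_{uv}+\beta d^*_{uv}.\qquad\square$$

Cancelling the term in $\boldsymbol{d}^*$ gives the promised formula.

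**Lemma 3.2.** *For $\boldsymbol{d}\in\mathcal{D}$, the weights $w_\pi=\langle\alpha\boldsymbol{d}-\beta\boldsymbol{d}^*,\boldsymbol{y}^\pi\rangle/(\alpha^2-\beta^2)$ satisfy*

$$\sum_\pi w_\pi\boldsymbol{y}^\pi=\boldsymbol{d},\qquad\sum_\pi w_\pi\boldsymbol{x}^\pi=\boldsymbol{0},\qquad\sum_\pi w_\pi=0. \tag{7}$$

*Proof.* The first equation follows from Lemma 3.1, applied to $\boldsymbol{d}$ and to $\boldsymbol{d}^*$, because

$$\alpha(\alpha\boldsymbol{d}+\beta\boldsymbol{d}^*)-\beta(\alpha\boldsymbol{d}^*+\beta\boldsymbol{d})=(\alpha^2-\beta^2)\boldsymbol{d}.$$

Given a cell $t$, choose a line $L$ not containing it. Each $(\boldsymbol{x}^\pi,\boldsymbol{y}^\pi)$ satisfies (3), so $\sum_\pi w_\pi x^\pi_t=\sum_{s\in L}d_{st}=0$. This is the second equation. Summing it over the cells $t$ of one row gives the third. $\square$

## 4 Linearizability and Boundedness

Section 4.1 completes the proof of the theorem. Section 4.2 derives two polyhedral consequences of Lemma 3.2 that the proof does not use.

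### 4.1 The Characterization

The equivalence of (a) and (c) below is the theorem of Waddell and Adams.

**Theorem 4.1.** *For any instance of Problem P, the following are equivalent.*

*(a) The instance is linearizable.*

*(b) $\langle\boldsymbol{C},\boldsymbol{d}\rangle=0$ for every $\boldsymbol{d}\in\mathcal{D}$.*

*(c) Problem LP is bounded, that is, its objective is bounded below on its feasible region.*

*Proof.* Suppose (a) holds. By (2), $\langle\boldsymbol{C},\boldsymbol{y}^\pi\rangle=\kappa+\langle\hat{\boldsymbol{c}}-\boldsymbol{c},\boldsymbol{x}^\pi\rangle$ for every $\pi$. Given $\boldsymbol{d}\in\mathcal{D}$, multiply these equations by the weights $w_\pi$ of Lemma 3.2 and add them. By (7), the result is $\langle\boldsymbol{C},\boldsymbol{d}\rangle=0$, which is (b).

Suppose (c) holds. For any $\pi$ and any $\boldsymbol{d}\in\mathcal{D}$, the point $(\boldsymbol{x}^\pi,\boldsymbol{y}^\pi+\theta\boldsymbol{d})$ is feasible for every real $\theta$. Its cost is affine in $\theta$ with slope $\langle\boldsymbol{C},\boldsymbol{d}\rangle$. This slope must be zero, which is (b).

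Finally, suppose (b) holds. The functional $\boldsymbol{y}\mapsto\langle\boldsymbol{C},\boldsymbol{y}\rangle$ on $\mathcal{Y}$ vanishes on $\mathcal{D}$, the common kernel of the left sides of (3). It is therefore a linear combination of those left sides, say with coefficients $\lambda_{L,t}$. At every feasible point of LP,

$$\langle\boldsymbol{c},\boldsymbol{x}\rangle+\langle\boldsymbol{C},\boldsymbol{y}\rangle=\langle\boldsymbol{c},\boldsymbol{x}\rangle+\sum_L\sum_{t\notin L}\lambda_{L,t}\,x_t.$$

The right side is a linear function of $\boldsymbol{x}$ alone. Evaluating at the points $(\boldsymbol{x}^\pi,\boldsymbol{y}^\pi)$ gives (a), and the boundedness of $\boldsymbol{X}$ gives (c). $\square$

### 4.2 Valid Equations and Dimension

The *QAP polytope* is the convex hull of the points $(\boldsymbol{x}^\pi,\boldsymbol{y}^\pi)$ in $\mathbb{R}^{n\times n}\times\mathcal{Y}$. The next two results are known [7, 11, 16].

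**Corollary 4.2.** *The affine hull of the QAP polytope is the solution set, in $\mathbb{R}^{n\times n}\times\mathcal{Y}$, of (3) and the equations in (1). Consequently, every linear equation on this space that is valid for the polytope is a linear combination of these equations.*

*Proof.* Every point of the hull solves the equations. Conversely, let $(\boldsymbol{x},\boldsymbol{y})$ be a solution. Write $\boldsymbol{e}_{ij}$ for the matrix whose only nonzero entry is a 1 in cell $(i,j)$. The matrices with zero line sums have the basis

$$\boldsymbol{e}_{ij}-\boldsymbol{e}_{in}-\boldsymbol{e}_{nj}+\boldsymbol{e}_{nn},\qquad i,j<n,$$

and each of these is a difference of two permutation matrices. Subtracting a permutation matrix from $\boldsymbol{x}$ leaves zero line sums, so $\boldsymbol{x}=\sum_\pi\mu_\pi\boldsymbol{x}^\pi$ for some real $\mu_\pi$ summing to 1.

By (3), the array $\boldsymbol{d}=\boldsymbol{y}-\sum_\pi\mu_\pi\boldsymbol{y}^\pi$ lies in $\mathcal{D}$. With its weights from Lemma 3.2, we obtain the affine combination

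$$(\boldsymbol{x},\boldsymbol{y})=\sum_\pi(\mu_\pi+w_\pi)(\boldsymbol{x}^\pi,\boldsymbol{y}^\pi).$$

The last assertion holds because any equation satisfied by all solutions of a consistent linear system is a linear combination of its equations. $\square$

**Corollary 4.3.** *For $n\ge3$, the QAP polytope has dimension $n+\frac{(n-1)^2(n-2)^2}{2}$, and the equations of Corollary 4.2 have rank $2(n-1)^3+n(n-1)$.*

*Proof.* By the preceding proof, the dimension is $(n-1)^2+\dim\mathcal{D}$. Write $\mathcal{D}=\mathcal{D}_+\oplus\mathcal{D}_-$, where $\boldsymbol{d}^*=\pm\boldsymbol{d}$ on $\mathcal{D}_\pm$. Let $W_+$ and $W_-$ be the spaces of symmetric and skew-symmetric $n\times n$ matrices, respectively, with zero diagonal and zero line sums.

Because $d_{ijk\ell}=d_{k\ell ij}$, exchanging $i$ and $k$ has the same effect as exchanging $j$ and $\ell$. So $\mathcal{D}_\pm$ consists exactly of the arrays that lie in $W_\pm$ both as a function of $(i,k)$ and as a function of $(j,\ell)$. That is, $\mathcal{D}_\pm=W_\pm\otimes W_\pm$.

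The spaces $W_+$ and $W_-$ are the kernels of the unoriented and oriented node-edge incidence matrices of the complete graph $K_n$. For $n\geq3$ these matrices have ranks $n$ and $n-1$. With $m=(n-1)(n-2)/2$, we get $\dim W_+=m-1$ and $\dim W_-=m$. The polytope therefore has dimension

$$(n-1)^2+(m-1)^2+m^2=n+2m^2.$$

Subtracting this from the ambient dimension $n^2+n^2(n-1)^2/2$ gives the rank. $\square$

We end this section with two remarks. First, the spaces $W_\pm$ are familiar from the representation theory of the symmetric group, and Barvinok and Stephen [4] use them to study the QAP. Here they serve only to count dimensions.

Second, the case $n=3$ shows how the weights relate to the base cases of [16]. Each cell lies in one even and one odd permutation, so $\boldsymbol{d}=\sum_\pi\operatorname{sgn}(\pi)\boldsymbol{y}^\pi$ belongs to $\mathcal{D}$. Two distinct permutations share at most one cell, so $\langle\boldsymbol{d},\boldsymbol{y}^\pi\rangle=6\operatorname{sgn}(\pi)$. Since $\alpha=6$ and $\beta=0$, Lemma 3.2 gives $w_\pi=\operatorname{sgn}(\pi)$. This is the alternating combination used for $n=3$ in the appendix of [16]. The lemma supplies the combinations needed for all other sizes by the same formula.

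## 5 Conclusions and Future Research

The equivalence between linearizability of a QAP instance and boundedness of its weakened level-1 RLT relaxation rests on identity (5). That identity holds because zero line sums allow a sum over a block of side $n-2$ to be replaced by a sum over a block of side 2. Small sizes need no separate treatment, since inverting the identity requires only $N_2>0$ and $N_3,N_4\ge0$.

The count depends on every partial assignment of a given size having the same number of completions. It would be interesting to know which other quadratic combinatorial problems with this regularity admit a similar proof. A further question is what can replace the count when the regularity fails, as it generally does when some cells are forbidden.
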